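# On the finite basis problem for conjunctive operations on binary relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are 223 binary operations on relations that are defined by a conjunction of atomic formulas without equality. Bredikhin and his coauthors gave finite bases of identities for the varieties generated by most of the associative ones. We determine how far the existence of such bases extends. Exactly 12 of the 223 operations generate a variety of groupoids with no finite basis of identities, and exactly the same 12 generate a variety of partially ordered groupoids with no finite basis. The simplest of them is defined by three atoms. A single sequence of finite groupoids shows that, for these operations, identities in any bounded number of variables are insufficient.

**Keywords:** algebra of relations, conjunctive operation, groupoid, partially ordered groupoid, variety, finite basis problem

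## Introduction

A family of binary relations closed under a binary operation is a groupoid of relations, and inclusion orders it. The axiomatic study of such algebras goes back to A. Tarski [1]. Its standard tasks are to describe the algebras representable by relations, their quasi-identities and their identities. This paper is about the identities.

An operation is *conjunctive* if its defining formula is a conjunction of atoms. Individual operations of this kind have been axiomatized by D. A. Bredikhin (see [2] and the references in [3]), as have various operations involving quantifiers [4]. In [3], Bredikhin and his coauthors divide the associative conjunctive operations into 23 clusters. For 18 clusters they list finite bases of identities, both with and without the order (Corollaries 1 and 3 there). Two questions arise.

1. Does every conjunctive operation have a finite basis of identities?
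2. If not, which operations have one?

We answer both for all 223 binary conjunctive operations, with and without the order. The answer to the first is negative already for

$$\rho\sigma=\{(\xi,\eta):\ (\xi,\xi)\in\rho,\ (\xi,\eta)\in\rho,\ (\eta,\xi)\in\sigma\}.$$

We know of no earlier conjunctive example. The answer to the second is that there are exactly 12 exceptions.

Several tools are borrowed. Lemma 1 is the two-vertex case of the graph description of identities due to H. Andréka and Bredikhin [5]. The reduction to a bounded number of variables is G. Birkhoff's [6]. Long left-bracketed words with a repeated letter go back to R. Lyndon's nonfinitely based finite groupoid [7], and Lemma 3 is the usual pumping argument for trees. For associative operations without the order, finite basedness also follows from P. Perkins's theorem on permutative semigroups [8]. The proofs use neither the results of [3] nor a computer.

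## 1. Preliminary

On the set $Rel(U)$ of binary relations on $U$, consider the operators

$$e\rho=\rho,\quad s\rho=\rho^{-1},\quad l\rho=\{(\xi,\eta):(\xi,\xi)\in\rho\},\quad r\rho=\{(\xi,\eta):(\eta,\eta)\in\rho\}.$$

They preserve intersections and form a monoid $M$ with identity $e$, in which $ss=e$, $sl=r$, $sr=l$, and $lm=l$, $rm=r$ for all $m\in M$. For nonempty $X\subseteq M$ put $X\rho=\bigcap_{m\in X}m\rho$. Then $X(Y\rho)=(XY)\rho$, where $XY$ is the elementwise product.

The binary conjunctive operations are those of the form

$$\rho\sigma=A\rho\cap B\sigma\qquad(\varnothing\ne A,B\subseteq M).$$

As in [3], the pairs $A=B=\{l\}$ and $A=B=\{r\}$ are omitted, which leaves 223 operations. The *code* $\alpha$ of an operation has eight bits, recording whether $l,e,s,r$ belong to $A$ and then whether they belong to $B$. The *rank* is the number of ones in the code.

Let $R\{\alpha\}$ and $R^{\le}\{\alpha\}$ be the classes of groupoids and of partially ordered groupoids representable by relations with the operation $\alpha$. They generate varieties $Var\{\alpha\}$ and $Var^{\le}\{\alpha\}$, the latter defined by inequalities. An identity or inequality is *valid* if it holds in $R^{\le}\{\alpha\}$.

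Exchanging $A$ and $B$ gives the *dual* operation, and exchanging $l$ and $r$ gives the *inverted* one. The operations obtainable from one another in these ways form a *cluster*. The corresponding ordered groupoids are isomorphic or anti-isomorphic, so finite basedness depends only on the cluster.

For $J\subseteq\{l,r\}$ write

$$E_J=\{e\}\cup J,\qquad S_J=\{s\}\cup J,\qquad W_J=\{e,s\}\cup J,$$

omitting an empty subscript. With $G(X)=X\cap\{e,s\}$ and $J(X)=X\cap\{l,r\}$, nonempty sets multiply by the rule

$$XY=G(X)G(Y)\cup J(X)\cup G(X)J(Y).\tag{1}$$

Terms are regarded as binary trees, and omitted brackets associate to the left. A term is *compound* if it is not a variable. A *word* is a term $z_0z_1\cdots z_m$ in which all the $z_i$ are variables.

Give the root of a term the *weight* $\{e\}$. Give the left and right children of a node of weight $\mu$ the weights $\mu A$ and $\mu B$. Let $|t|_x$ be the union of the weights of the occurrences of $x$ in $t$, and let $|t|$ be the function $x\mapsto|t|_x$. Operations on these functions are pointwise, so $|uv|=A|u|\cup B|v|$.

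**Lemma 1.** *The inequality $t\le t'$ is valid if and only if $|t|\supseteq|t'|$. If it is not valid, it fails in $Rel(U)$ whenever $U$ has at least two elements.*

*Proof.* Under an assignment $x\mapsto\rho_x$, the value of $t$ is the intersection of the relations $|t|_x\rho_x$ over the variables of $t$. This gives sufficiency. Conversely, let $0,1\in U$ be distinct. Put $(0,0),(0,1),(1,0),(1,1)$ into $\rho_x$ exactly when $l,e,s,r$, respectively, belong to $|t|_x$. Then $(0,1)\in m\rho_x$ if and only if $m\in|t|_x$. So $(0,1)$ lies in the value of $t$, and it lies in the value of $t'$ only if $|t'|\subseteq|t|$. ∎

We also use the standard description of consequences [6, 9]. An inequality $t\le t'$ follows from a set $\Gamma$ of inequalities if and only if $t$ can be turned into $t'$ by finitely many steps. Each step replaces a subterm $u\theta$ by $v\theta$, where $u\le v$ is in $\Gamma$ and $\theta$ is a substitution. The same holds for identities, with steps allowed in both directions.

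## 2. Main results

**Table.** The exceptional clusters

| Code $\alpha$ | $A$ | $B$ | Rank | Other codes in the cluster |
|---|---|---|---|---|
| 11000010 | $E_l$ | $S$ | 3 | 00101100, 01010010, 00100101 |
| 11000011 | $E_l$ | $S_r$ | 4 | 00111100, 01011010, 10100101 |
| 11000110 | $E_l$ | $W$ | 4 | 01101100, 01010110, 01100101 |

**Theorem 1.** *For a binary conjunctive operation $\alpha$, the following are equivalent.*

1. *$Var\{\alpha\}$ is finitely based.*
2. *$Var^{\le}\{\alpha\}$ is finitely based.*
3. *$\alpha$ is not one of the 12 codes in the Table.*

The obstruction is the sequence of identities

$$xy_1\cdots y_nx=xy_1\cdots y_nxx.\tag{$\varepsilon_n$}$$

**Theorem 2.** *Let $\alpha\in\{11000010,\ 11000011,\ 11000110\}$ and $n\ge1$. The identity $(\varepsilon_n)$ is valid, and the following statements hold.*

1. *There is a groupoid $H_n$ with $2^n+n+2$ elements, independent of $\alpha$, that satisfies every valid identity in at most $n$ variables but fails $(\varepsilon_n)$.*
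2. *The inequality $xy_1\cdots y_nx\le xy_1\cdots y_nxx$ does not follow from the valid inequalities in at most $n$ variables.*

For the third cluster we show that this sequence is the only obstruction.

**Theorem 3.** *A basis of $Var\{11000110\}$ consists of $(\varepsilon_n)$ for $n\ge0$ together with*

$$xyzw=xzyw,\qquad xyyz=xyz,\tag{2}$$

$$x(yz)=x(yy)z,\qquad x((yz)(yz))w=x(yy)(zz)w,\tag{3}$$

$$xxyz=yxyz,\qquad xyzz=xyzy.\tag{4}$$

**Corollary 1.** *Let $\alpha$ be in the Table and let $U$ have at least two elements. Then $(Rel(U),\alpha)$ has no finite basis of identities. Neither $Var\{\alpha\}$ nor $Var^{\le}\{\alpha\}$ is finitely axiomatizable in first-order logic. No finite set of identities defines the finite members of $Var\{\alpha\}$ among finite groupoids.*

**Corollary 2.** *Both varieties are finitely based if the operation is associative, or if its rank is neither 3 nor 4.*

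## 3. The proof

In Steps 1–3 we assume that $A=E_l$ and $B\in\{S,S_r,W\}$.

**Step 1. Rigidity of words.** Put $C=B\cup\{l\}$. By (1), $A^2=A$ and $A^iB=C$ for $i\ge1$. So in a compound word the first letter has weight $A$, the last has weight $B$, and the others have weight $C$. Since $C\subseteq A\cup B$, Lemma 1 shows that $(\varepsilon_n)$ is valid.

Note that $s\in B\setminus A$ and $l\in A\setminus B$. The leftmost leaf of a compound term has $l$ in its weight. Hence, if $u$ is a variable and $|v|\subseteq|u|$, then $v$ is the same variable.

**Lemma 2.** *Let $u=z_0\cdots z_m$ be a compound word in which $z_0$ occurs only once, and let $|v|\subseteq|u|$. Then $v$ is a word, and $z_0$ can occur in $v$ only as its first letter. If $z_m$ occurs only once in $u$, it can occur in $v$ only as its last letter.*

*Proof.* Each $|u|_z$ is contained in $A$ or in $C$. Suppose that $v$ is not a word. Then it has a compound subterm at a node of weight $A^iB$ for some $i\ge0$.

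If $B\in\{S,W\}$, the left child of that node has $r=sl$ in its weight. By (1), so does every leaf below that child. But $r\notin A\cup C$.

If $B=S_r$, the right child has weight $A^iBB=E_{lr}$, and so does the leftmost leaf below it. But $E_{lr}$ is contained neither in $A$ nor in $C=S_{lr}$.

Thus $v$ is a word. All its letters except the first have $s$ in their weight, whereas $|u|_{z_0}=A$. All except the last have $l$ in their weight, whereas $|u|_{z_m}=B$ if $z_m$ occurs once. ∎

**Step 2. The groupoids $H_n$.** The elements of $H_n$ are the subsets of $[n]=\{1,\dots,n\}$ and further elements $c_1,\dots,c_n,\omega,0$. Put

$$I\cdot c_i=I\cup\{i\}\quad(I\subseteq[n]),\qquad [n]\cdot\varnothing=\omega,$$

and let all other products be $0$. For $x=\varnothing$ and $y_i=c_i$, the two sides of $(\varepsilon_n)$ take the values $\omega$ and $0$.

Let $u=v$ be a valid identity in at most $n$ variables, and fix an assignment in $H_n$. By symmetry, it suffices to show that if $u$ takes a nonzero value, then $v$ takes the same value. By Step 1 we may assume that $u$ is compound.

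The right factor of a nonzero product is $\varnothing$ or some $c_i$, and these elements are not products. Hence $u$ is a word $z_0\cdots z_m$. The value of $z_0$ is a subset, the values of $z_1,\dots,z_{m-1}$ are among the $c_i$, and the value of $z_m$ is some $c_i$ or $\varnothing$.

If $z_0$ occurred twice, then $z_0=z_m$ would have value $\varnothing$. All of $c_1,\dots,c_n$ would then be needed to reach $[n]$, so $u$ would have at least $n+1$ variables. Therefore Lemma 2 applies.

The word $v$ has the same variables as $u$, and it contains $z_0$ exactly once, in the first place. If $z_m$ has value $\varnothing$, then it occurs once in $u$, and so occurs in $v$ exactly once, in the last place. The order and multiplicities of the remaining letters do not affect the value. This proves part 1 of Theorem 2.

**Step 3. The ordered case.** Suppose that $t_0,\dots,t_N$ is a derivation from the left side of $(\varepsilon_n)$ to the right side, using valid inequalities in at most $n$ variables. Since $|t_0|\supseteq\dots\supseteq|t_N|=|t_0|$, all the functions $|t_i|$ are equal.

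Let $\Omega$ be the set of words that begin and end with $x$, contain no other $x$, and have $\{y_1,\dots,y_n\}$ as their set of other letters. Then $t_0\in\Omega$ and $t_N\notin\Omega$. We obtain a contradiction by showing that $t_i\in\Omega$ implies $t_{i+1}\in\Omega$.

Let the step replace $u\theta$ by $v\theta$. If $u$ is a variable, nothing changes. Otherwise $u$ is a word $z_0\cdots z_m$, the terms $z_0\theta$ and $u\theta$ are initial subwords of $t_i$, and $z_1\theta,\dots,z_m\theta$ are letters. If $z_0$ occurred twice in $u$, we would have $z_0\theta=z_m\theta=x$ and $u\theta=t_i$, which requires $n+1$ variables. So Lemma 2 applies, and $t_{i+1}$ is a word.

The letter $x$ can enter $v\theta$ in only two ways. It can be the first letter of $z_0\theta$, and $z_0$ can only be first in $v$. Or it can be $z_m\theta$; in that case $u\theta=t_i$ and $z_m$ occurs once in $u$, so $z_m$ can only be last in $v$. Thus $x$ occurs in $t_{i+1}$ at most in the first and last places.

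Now $|t_{i+1}|=|t_0|$. Hence all the $y_j$ occur in $t_{i+1}$, and $|t_{i+1}|_x=A\cup B$, which is neither $A$ nor $B$. So $x$ occupies both places, and $t_{i+1}\in\Omega$.

Theorem 2 is proved. It shows that each of conditions 1 and 2 of Theorem 1 implies condition 3.

**Step 4. A bounded number of variables.** From now on, *bounded* means bounded by an absolute constant. Fix $k$ exceeding all the bounds that appear below; none of them depends on $k$. Write $t\equiv t'$ if $t=t'$ follows from the valid identities in at most $k$ variables. Write $t\preceq t'$ if $t\le t'$ follows from the valid inequalities in at most $k$ variables.

Both sets of formulas are finitely based. Indeed, terms in $k$ variables give finitely many functions $|t|$. Choose a representative term for each. Take the identities expressing each variable, and each product of two representatives, as a representative. In the ordered case, add the valid inequalities between representatives.

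It therefore suffices to prove, for every operation outside the Table, that

$$|t|=|t'|\ \Rightarrow\ t\equiv t',\qquad\qquad |t|\supseteq|t'|\ \Rightarrow\ t\preceq t'.\tag{5}$$

Call a term *short* if its depth is less than 30.

**Lemma 3.** *If $u$ is not short, there are compound terms $u',u''$, each with fewer symbols than $u$, such that $|u|=|u'|\cup|u''|$. Moreover, $(u,u',u'')$ is a substitution instance of a triple of compound terms in at most 31 variables satisfying the same equation.*

*Proof.* There are at most 15 weights, so on a path of 31 nodes starting at the root some three nodes have the same weight. They give a decomposition $u=D[P[Q[w]]]$, where $P,Q$ are nontrivial contexts and the holes of $D$, $D[P]$ and $D[P[Q]]$ have equal weights. Put $u'=D[P[w]]$ and $u''=D[Q[w]]$. Every retained subterm keeps its weight. This remains true when $w$ and the subterms hanging off the path above $w$ are replaced by distinct variables. ∎

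**Step 5. The first sufficient condition.**

**Lemma 4.** *Statement (5) holds in each of the following cases:*

- (a) *$A^3=A$, $A^2B=B$, and $AB$ is contained in one of $B$, $BA$, $BB$;*
- (b) *$A=E_{lr}$ and $B=S_l$.*

*Proof.* In each case we define *items* $w$, and for every compound term $t$ a compound term $t\oplus w$. They will satisfy $|t\oplus w|=|t|\cup c(w)$, where $c(w)$ depends only on $w$. For a list $L$ of items, $t\oplus L$ is obtained by adding its entries in order. We establish three properties.

- (i) Permuting $L$ does not change $t\oplus L$ modulo $\equiv$.
- (ii) Let $p,p'$ be compound terms in a bounded number of variables, and let $L$ be any list. If $|p|=|p'|$, then $p\oplus L\equiv p'\oplus L$. If $|p|\supseteq|p'|$, then $p\oplus L\preceq p'\oplus L$.
- (iii) Every compound term is $\equiv$-equivalent to some $p\oplus L$, where $p$ and each item of $L$ have a bounded number of variables.

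*Case (a).* Items are pairs of terms, and $t\oplus(u,v)=tuv$. For compound $t$ we have $A^2|t|=|t|$, so we may take $c(u,v)=AB|u|\cup B|v|$. Property (i) follows from the valid identity $zuv\bar u\bar v=z\bar u\bar vuv$. Property (ii) holds because $p$ is a subterm of $p\oplus L$.

For (iii), Lemma 3 gives

$$zuv\equiv zu'vu''v\quad(u\text{ not short}),\qquad zuv\equiv zuv'uv''\quad(v\text{ not short}).$$

By induction on the total length of $u$ and $v$, any two consecutive factors $u,v$ can be replaced by a nonempty sequence of pairs of short terms. Write $t=xu_1\cdots u_n$, where $x$ is a variable.

- If $n$ is even, treat the factors in pairs, and let $p$ consist of $x$ and the first resulting pair.
- If $n\ge3$ is odd, first treat $u_1,u_2$, so that the first factor becomes short. Let $p$ consist of $x$ and this factor, and treat the rest in pairs.
- If $n=1$ and $u_1$ is a variable, take $p=t$.
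- If $t=x(yv)$ for terms $y,v$, use the valid identity $x(yv)=x(yv)w(yv)$ to pass to $n=3$. Here $w$ is $yv$, $y$ or $v$, according as $AB$ is contained in $B$, $BA$ or $BB$.

*Case (b).* Put $C=S_{lr}$. Then $AA=BB=CB=A$ and $AB=BA=AC=CA=C$. Items are compound terms, and $(t_1t_2)\oplus u=t_1ut_2$, so $c(u)=C|u|$. By Lemma 1, the identities

$$zuvy=zvuy,\qquad z(uf)vy=z(u(fv))y,\qquad zuy=z(uz)y\tag{6}$$

are valid. The first gives (i). By the second, for every nonempty list $L$ there is a single item $w$, depending only on $L$, with $t\oplus L\equiv t\oplus w$ for all compound $t$. Treating $w$ as one new variable gives (ii).

For compound $u$ we have $C|u|=B|u|$. Hence Lemma 3 gives $zu\equiv zu'u''$ whenever $u$ is not short. So every compound term is equivalent to some $xu_1\cdots u_n$ with $x$ a variable and all $u_i$ short. By the first and third identities in (6), this is equivalent to $(xu_n)\oplus(u_1x)\oplus\dots\oplus(u_{n-1}x)$. This proves (iii).

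*Deduction of (5).* Let $t,t'$ be compound with $|t|\supseteq|t'|$. By (iii), write $t\equiv p\oplus L$ and $t'\equiv p'\oplus L'$.

Let $w$ be an item of $L'$. Then $c(w)\subseteq|t|$, and $c(w)$ involves a bounded number of variables. So $L$ has a sublist $L_0$ of bounded length with $|p\oplus L_0|=|p\oplus L_0\oplus w|$. By (i) and (ii), $w$ may be added to the list. Repeating this gives

$$t\equiv p\oplus L\oplus L'.$$

Choose a sublist $L_1$ of $L$ of bounded length with $|p\oplus L_1|\supseteq|p'|$. By (i) and (ii), we may replace $p\oplus L_1$ by $p'$ and then delete the other items of $L$ one at a time. This gives $t\preceq p'\oplus L'\equiv t'$.

If $|t|=|t'|$, then by symmetry $t'\equiv p'\oplus L\oplus L'$, and $L'$ has a sublist $L_1'$ of bounded length with $|p'\oplus L_1'|\supseteq|p|$. Then $|p\oplus L_1\oplus L_1'|=|p'\oplus L_1\oplus L_1'|$, so (i) and (ii) give $t\equiv t'$.

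It remains to consider variables. If $t$ is a variable, or if $t'$ is a variable and $|t|=|t'|$, the formula has only one variable. If $t$ is compound and $t'$ is a variable, choose $L_1$ of bounded length with $|p\oplus L_1|\supseteq|t'|$. Then $t\preceq p\oplus L_1\preceq t'$. ∎

**Step 6. The second sufficient condition.** Call a weight $\kappa$ *stable* if the product $\kappa X_1\cdots X_n$, with $X_i\in\{A,B\}$, depends only on the parity of $n\ge0$. A node is stable if its weight is.

**Lemma 5.** *Suppose that, for every product $\mu$ of at least two factors from $\{A,B\}$, at least one of $\mu A$ and $\mu B$ is stable. Then (5) holds.*

*Proof.* Call two terms *similar* if they have the same variables at even depth and the same variables at odd depth. By Lemma 1, this means that they are equal for the operation with $A=B=S$. That operation satisfies Lemma 4(a). Hence there is a fixed finite set $\Gamma$ of identities between similar terms by which any term can be rewritten into any similar one.

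*Claim 1. If the hole of a context $D$ is stable and has bounded depth, and $u,v$ are similar, then $D[u]\equiv D[v]$.*

We may assume that $v$ arises from $u$ by one application of $\Gamma$, at a node of depth $d$ in $u$. We use induction on $d$. If $d\le3$, then $D[u]=D[v]$ is an instance of an identity in a bounded number of variables, valid by stability.

If $d\ge4$, consider the path in $u$ to that node. In both $u$ and $v$, exchange the subterm at depth 4 on this path with the subterm at depth 2 hanging off it. Inside $D$, this exchange is an instance of a valid identity in a bounded number of variables. The new terms differ by the same application of $\Gamma$, now at depth $d-2$. This proves the claim.

The *skeleton* of a term consists of the nodes with no stable proper ancestor. Each leaf of the skeleton either is stable or carries a variable.

*Claim 2. Every term is $\equiv$-equivalent to a term whose skeleton has bounded size.*

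By the hypothesis, the inner nodes of the skeleton of depth at least 2 form at most four paths. Along each path, the direction of the next step is determined by the current weight, and the sibling of the next node is stable.

Suppose that such a path has at least 31 nodes. Two of its first 16 nodes have equal weights, so the segment between them is immediately repeated. Thus the term has the form

$$D\big[P(u_1,\dots,u_d)\big[P(v_1,\dots,v_d)[w]\big]\big].$$

Here $w$ has bounded depth in the term, and $u_i,v_i$ hang off the two copies of the segment at nodes of the same stable weight. Put $u\circ v=(uv)(uv)$. For stable $\kappa$ we have $\kappa|u\circ v|=\kappa|u|\cup\kappa|v|$. So a valid identity in a bounded number of variables turns the term into

$$D\big[P(u_1\circ v_1,\dots,u_d\circ v_d)[w]\big].$$

Its skeleton is smaller, and the claim follows.

Now let $t\le t'$ or $t=t'$ be valid. By Claim 2, we may assume that $t=T(u_1,\dots,u_m)$ and $t'=T'(u_{m+1},\dots,u_n)$, where $T,T'$ have bounded size and the $u_i$ stand at stable nodes.

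Partition the variables as follows. Each variable occurring in $T$ or $T'$ outside the $u_i$ forms a class by itself. Two other variables are in the same class if, for each $i$, their occurrences in $u_i$ have the same set of parities of depth. The number of classes is bounded.

For a class $Y$, let $w_Y$ be a $\circ$-product of all its members, or its only member if it is a singleton. All leaves of $w_Y$ have even depth. Let $\theta$ send each $y\in Y$ to $w_Y$. Then $u_i\theta$ is similar to $u_i$, so Claim 1 gives $t\equiv t\theta$ and $t'\equiv t'\theta$.

Identifying the variables within each class turns the given formula into a valid formula in a bounded number of variables. The formula relating $t\theta$ and $t'\theta$ is an instance of it. This proves (5). ∎

**Step 7. All remaining operations are covered.** We work up to duality and inversion, and compute with (1).

1. *$G(A)=\varnothing$.* Every $\mu A$ is a subset of $\{l,r\}$ and is therefore stable. Lemma 5 applies.

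In the other cases $G(A)$ and $G(B)$ are nonempty, so $M$ is stable.

2. *$G(A)=G(B)=\{e\}$.* Products of such sets are unions. Thus $A\cup B$ is stable and equals $\mu A$ or $\mu B$. Lemma 5 applies.

3. *$G(A)=G(B)=\{s\}$.* If $A=S$, then $A^2=E$ and $A\subseteq B$, so Lemma 4(a) applies. If neither set is $S$, then $AA=BB=E_{lr}$. When $X$ is the last factor of $\mu$, the set $\mu X$ is $E_{lr}$ or $S_{lr}$. Both are stable, so Lemma 5 applies.

4. *$G(A)=G(B)=\{e,s\}$.* If $A=B=W$, every product equals the stable set $W$. Otherwise we may assume $J(B)\ne\varnothing$, and then $\mu B=M$. Lemma 5 applies.

5. *$G(A)$ is a singleton and $G(B)=\{e,s\}$.* If $A$ is $E$ or $S$, then $A^2=E$ and $A\subseteq B$, so Lemma 4(a) applies. Suppose that $J(A)\ne\varnothing$. If $\mu$ has a factor $B$, then $\mu A=M$. If $\mu=A^n$ with $n\ge2$, then $\mu B=M$, except when, up to inversion, $A=E_l$ and $B\in\{W,W_l\}$. So Lemma 5 leaves only these two pairs. The pair $(E_l,W_l)$ satisfies $A^2=A$ and $AB=B$, so Lemma 4(a) applies. The pair $(E_l,W)$ is in the Table.

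6. *$G(A)=\{e\}$ and $G(B)=\{s\}$.* Here $A^2=A$ and $AB=B\cup J(A)$. If $J(A)\subseteq J(B)$, Lemma 4(a) applies. Up to inversion, the remaining pairs are
$$(E_l,S),\qquad(E_l,S_r),\qquad(E_{lr},S),\qquad(E_{lr},S_l).$$
The first two are in the Table. The dual of the third satisfies Lemma 4(a), since $S^2=E$ and $SE_{lr}=E_{lr}S$. The fourth is Lemma 4(b).

Theorem 1 is proved.

**Step 8. The explicit basis.** Let $A=E_l$, $B=W$ and $C=W_l$. Then $BA=CA=M$, $BB=B$ and $CB=C$. By Lemma 1, identities (2)–(4) and all $(\varepsilon_n)$ are valid. No compound term is equal to a variable, so we consider only compound terms.

The first identity in (3) reduces a compound term to the form $xu_1\cdots u_nz$, where $x,z$ are variables and each $u_i$ is a variable or a square. The second makes each square the square of a variable. Call the $u_i$ the *middle factors*. By (2), only their set matters.

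Whenever $yy$ is a middle factor, we add the middle factor $y$, using the instance $x(yy)=x(yy)y$ of (3). If $x$ and $z$ are the same variable, we add it as a middle factor, using $(\varepsilon_n)$.

In the resulting term $t$, a variable $y$ is a middle factor exactly when $|t|_y\supseteq C$, and $yy$ is one exactly when $|t|_y=M$. If some variable has weight $A$, it is the first letter. Otherwise the first letter is also a middle factor, and (2) and (4) replace it by any variable that is a middle factor. The same holds for the last letter, with $B$ in place of $A$. Hence $|t|$ determines $t$ modulo the listed identities. Theorem 3 is proved.

Corollary 1 follows from Lemma 1, Theorem 2 and compactness. For its last assertion, note that identities defining the finite members would hold in $Rel(\{0,1\})$ and so be valid. If there were finitely many, they would hold in $H_n$ for large $n$.

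For Corollary 2, the operations in the Table have rank 3 or 4. They are not associative, since Lemma 2 excludes $xyz=x(yz)$.

## Conclusion

The finite basis property found in [3] for 18 associative clusters holds for exactly 211 of the 223 binary conjunctive operations, with or without the order. For the other 12, every basis needs unboundedly many variables. The bases obtained in Steps 4–7 are finite but very large, and we have not tried to make them as short as those in [3]. Among the exceptional varieties, we have given an explicit basis only for the unordered variety of the third cluster.
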